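# Proper Pareto M-Stationarity for Multiobjective Problems with Equilibrium Constraints: Weaker Regularity Conditions and a Sharp Bound on Positive Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the existence of M-multipliers that are positive on all objectives at a locally Pareto optimal solution of a smooth multiobjective problem with equilibrium constraints. We first show that they exist if one ε-constraint problem satisfies the weakest constraint qualification for M-stationarity and the other objectives are trade-off regular. The latter is a new condition implied by each of quasinormality, RCPLD, cone continuity and the Guignard condition. We then suppose that all $r$ ε-constraint problems satisfy the weakest constraint qualification and that at most $s$ objectives are not trade-off regular. With $\nu$ biactive pairs, some M-multiplier is then positive on at least $r-s+\lceil s/2^{\nu}\rceil$ objectives, and this bound is sharp for all $r$, $s$ and $\nu$.

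**Keywords** Multiobjective problem with equilibrium constraints · Constraint qualification · Proper Pareto M-stationarity · Trade-off regularity

**Mathematics Subject Classification** 90C29 · 90C33 · 90C46

## 1 Introduction

A multiplier rule for a multiobjective problem involves every objective only if all objective multipliers are positive. For ordinary smooth constraints, such a rule can be obtained by adding the KKT multipliers of the ε-constraint problems. For a multiobjective problem with equilibrium constraints (MOPEC), this argument breaks down, because a sum of Mordukhovich (M-) multipliers need not be an M-multiplier.

Zhang, Zhang, Lin and Yang [1, Theorem 4.2] showed that a locally Pareto optimal solution is nevertheless proper Pareto M-stationary if all ε-constraint problems are quasinormal, or if all of them satisfy the relaxed constant positive linear dependence condition (RCPLD). They reached the same conclusion, through B-stationarity, under a Guignard condition of Maeda's type [2]; see [1, Theorems 4.1 and 4.3].

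Two later lines of work are close to this question. For problems without complementarity constraints, positive multipliers were obtained under cone continuity conditions in [3,4], and weakest constraint qualifications independent of the objectives were studied in [5,6]. For single-objective problems with equilibrium constraints (MPEC), M-stationarity holds under a cone continuity property [7–9], which is weaker than RCPLD and independent of the Guignard condition [9]. These works do not determine how far the assumptions on the ε-constraint problems of a MOPEC can be weakened.

In this paper, we prove the following for locally Pareto optimal solutions of problems with $C^1$ data.

- Proper Pareto M-stationarity holds if one ε-constraint problem satisfies the weakest constraint qualification for M-stationarity and the other objectives are *trade-off regular* (Theorem 4.1). This contains the M-stationarity results of [1], covers cone continuity, and lets the type of assumption vary with the objective. It also applies to problems in which all of those conditions fail for every objective.
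- With $\nu$ biactive pairs, there are at most $2^\nu$ maximal sets of objectives on which an M-multiplier can be positive (Theorem 4.2).
- If all $r$ ε-constraint problems satisfy the weakest constraint qualification and at most $s$ objectives are not trade-off regular, some M-multiplier is positive on at least $r-s+\lceil s/2^\nu\rceil$ objectives. This is sharp (Theorems 4.3 and 4.4). Thus, when $\nu\ge1$, one exceptional objective can be allowed, but two cannot.

Imposing regularity only along selected sequences is in the spirit of directional constraint qualifications [10,11]. The last step in the proof of Theorem 4.2 is Blokhuis's polynomial argument [12] for the Sperner capacity of the cyclic triangle; see also [13,14].

Section 2 collects notation and known facts. Section 3 introduces the new conditions and compares them with existing ones. Section 4 contains the stationarity results and the examples, and Sect. 5 concludes.

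## 2 Preliminaries

We write $\nabla F(x)$ for the transposed Jacobian, $a_+$ for the componentwise positive part, and $\operatorname{conv}$ for the closed convex hull. The tangent cone and the limiting normal cone of a closed set $D$ are $\mathcal T(D;x)$ and $\mathcal N(D;x)$. The polar $\mathcal T(D;x)^o$ is the regular normal cone. A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(t)\to0$ as $t\downarrow0$.

The problem under study is

$$
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ (G_i(x),H_i(x))\in\Gamma\ \ (i=1,\dots,m), \tag{1}
$$

where $\Gamma:=\{(a,b)\in\mathbb R^2_+:ab=0\}$, $f=(f_1,\dots,f_r)$, and all functions are $C^1$ on $\mathbb R^n$. Let $\mathcal F$ be the feasible region. By translation, **we assume throughout that the point of interest is $0\in\mathcal F$ and that $f(0)=0$.** This point is locally Pareto optimal iff every $x\in\mathcal F$ near $0$ with $f(x)\le0$ has $f(x)=0$.

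Let $\mathcal I_f:=\{1,\dots,r\}$, $\mathcal I_g^*:=\{i:g_i(0)=0\}$, and

$$
\mathcal I^*:=\{i:H_i(0)>0\},\quad \mathcal K^*:=\{i:G_i(0)>0\},\quad \mathcal J^*:=\{i:G_i(0)=H_i(0)=0\},\quad \nu:=|\mathcal J^*|.
$$

The $k$-th ε-constraint problem is

$$
(\mathrm P_k)\qquad \min\ f_k(x)\quad\text{s.t.}\quad x\in Q^k:=\{x\in\mathcal F: f_i(x)\le0\ (i\ne k)\}.
$$

Its linearized cone $\mathcal L^k$ consists of all $d$ such that

$$
\begin{gathered}
\langle\nabla f_i(0),d\rangle\le0\ (i\neq k),\qquad \langle\nabla g_i(0),d\rangle\le0\ (i\in\mathcal I_g^*),\qquad \nabla h(0)^Td=0,\\
\langle\nabla G_i(0),d\rangle=0\ (i\in\mathcal I^*),\qquad \langle\nabla H_i(0),d\rangle=0\ (i\in\mathcal K^*),\\
(\langle\nabla G_i(0),d\rangle,\langle\nabla H_i(0),d\rangle)\in\Gamma\ (i\in\mathcal J^*).
\end{gathered}
$$

Imposing the first inequality for all $i\in\mathcal I_f$ defines the cone $\mathcal L$.

Put $\Phi:=(f,g,h,-G,-H)$. Let $\mathcal M$ be the set of all $\eta=(\sigma,\lambda,\mu,u,v)$ satisfying

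$$
\sigma\ge0,\quad\lambda\ge0,\quad\lambda_i=0\ (i\notin\mathcal I_g^*),\quad u_{\mathcal K^*}=0,\quad v_{\mathcal I^*}=0, \tag{2}
$$

$$
u_iv_i=0\quad\text{or}\quad u_i>0,\ v_i>0\qquad(i\in\mathcal J^*). \tag{3}
$$

We set

$$
\mathcal M^k:=\{\eta\in\mathcal M:\sigma_k=0\},\qquad \mathcal C:=\nabla\Phi(0)\mathcal M,\qquad \mathcal C^k:=\nabla\Phi(0)\mathcal M^k .
$$

These sets are finite unions of polyhedral cones, so they are closed. Moreover,

$$
\mathcal C+\nabla f(0)\mathbb R^r_+\subseteq\mathcal C. \tag{4}
$$

**Definition 2.1** An *M-multiplier* is a vector $\eta\in\mathcal M$ with $\nabla\Phi(0)\eta=0$. Its *objective support* is $\{k:\sigma_k>0\}$. As in [1], the point $0$ is *proper Pareto M-stationary* iff some M-multiplier has objective support $\mathcal I_f$.

**Definition 2.2** We use the following constraint qualifications for $(\mathrm P_k)$ at $0$.

(a) *MPEC quasinormality* [15]: there is no nonzero $\eta\in\mathcal M^k$ with $\nabla\Phi(0)\eta=0$ for which some sequence $y^t\to0$ satisfies $\eta_i\Phi_i(y^t)>0$ whenever $\eta_i\ne0$.

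(b) *MPEC-RCPLD* [16]: let $E$ index the components $h,-G_{\mathcal I^*},-H_{\mathcal K^*}$ of $\Phi$, and let $E_0\subseteq E$ index a basis of the span of their gradients at $0$. The family $\{\nabla\Phi_i(x)\}_{i\in E}$ has constant rank near $0$. In addition, for each nonzero $\eta\in\mathcal M^k$ with $\eta_{E\setminus E_0}=0$ and $\nabla\Phi(0)\eta=0$, the family $\{\nabla\Phi_i(x)\}_{i\in E_0\cup\operatorname{supp}\eta}$ is linearly dependent for all $x$ near $0$.

(c) *MPEC-CCP*, the cone continuity property [7–9]: $\limsup_{x\to0}\nabla\Phi(x)\mathcal M^k\subseteq\mathcal C^k$.

(d) *MPEC-GCQ*, the Guignard condition [17]: $\mathcal T(Q^k;0)^o=(\mathcal L^k)^o$.

(e) *MPEC-MCQ*, the minimal constraint qualification: $\mathcal T(Q^k;0)^o\subseteq\mathcal C^k$.

**Lemma 2.1** [18, Theorem 6.11] *If $\xi\in\mathcal T(D;x)^o$, there is a $C^1$ function $\psi$ with $\nabla\psi(x)=-\xi$ whose unique minimizer on $D$ is $x$.*

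Hence the MPEC-MCQ holds iff $0$ is M-stationary for every $C^1$ objective that it minimizes locally on $Q^k$. It is therefore the weakest constraint qualification for M-stationarity in the sense of Gould and Tolle [19].

A minimizer of a smooth MPEC with affine constraint functions is M-stationary [20]. Applying this to linear objectives on $\mathcal L$ and $\mathcal L^k$ gives the next lemma.

**Lemma 2.2** *We have $\mathcal L^o\subseteq\mathcal C$ and $(\mathcal L^k)^o\subseteq\mathcal C^k$.*

**Lemma 2.3** [21, Lemma 1] *Let $z=\sum_{i\in A\cup A'}\alpha_iz_i$, where $A\cap A'=\emptyset$, $\{z_i\}_{i\in A}$ is linearly independent, and $\alpha_i\neq0$ for $i\in A'$. Then $z=\sum_{i\in A\cup A''}\bar\alpha_iz_i$ for some $A''\subseteq A'$ such that $\{z_i\}_{i\in A\cup A''}$ is linearly independent and $\alpha_i\bar\alpha_i>0$ for $i\in A''$.*

**Lemma 2.4** *Let $\omega_0(t):=\max_{\|x\|\le t}\|\nabla\Phi(x)-\nabla\Phi(0)\|$. There is $\kappa>0$ such that, for all $x\in\mathcal F$ near $0$,*

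$$
\operatorname{dist}(x,\mathcal L)\le\kappa\big(\|f(x)_+\|+\omega_0(\|x\|)\|x\|\big).
$$

*Proof* For such $x$, we have $G_{\mathcal I^*}(x)=0$ and $H_{\mathcal K^*}(x)=0$. For each $i\in\mathcal J^*$, select one of $G_i,H_i$ that vanishes at $x$. In the definition of $\mathcal L$, replace the $i$-th complementarity condition by requiring the linearization of the selected function to be zero and that of the other to be nonnegative. This gives one of finitely many polyhedral subcones of $\mathcal L$. The point $x$ violates each of its defining conditions by at most $\|f(x)_+\|+\omega_0(\|x\|)\|x\|$. The claim follows from Hoffman's error bound [22]. □

## 3 Regularity Conditions for MOPEC

In this section, we introduce the two conditions used in the main theorem and relate them to Definition 2.2. For $\tau>0$, let $Q^j(\tau):=\{x\in Q^j:f_j(x)\le\tau\}$.

**Definition 3.1**

(a) An index $j\in\mathcal I_f$ is *M-qualified* iff $\mathcal T(Q^j;0)^o\subseteq\mathcal C$.

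(b) Let $k\ne j$ and let $\omega$ be a modulus. A sequence $x^t\to0$ in $Q^j$ is a *$(k,j,\omega)$-trade-off sequence* iff

$$
f_k(x^t)<0<f_j(x^t)\qquad\text{and}\qquad\frac{f_j(x^t)+\omega(\|x^t\|)\|x^t\|}{|f_k(x^t)|}\to0 .
$$

(c) The index $k$ is *trade-off regular with respect to $j$* iff there is a modulus $\omega$ such that every $(k,j,\omega)$-trade-off sequence satisfies

$$
\limsup_{t\to\infty}\ \mathcal N\big(Q^j(f_j(x^t));x^t\big)\subseteq\mathcal C .
$$

It is *trade-off regular* iff this holds for every $j\ne k$.

**Remark 3.1** Since $\mathcal C^j\subseteq\mathcal C$, the MPEC-MCQ for $(\mathrm P_j)$ makes $j$ M-qualified. Condition (c) concerns only feasible sequences along which the gain in $f_k$ is unboundedly larger than the loss in $f_j$, while no other objective is worsened. In particular, it holds vacuously at solutions that are locally proper in the sense of Geoffrion [23].

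The following lemma is a version of the standard quadratic penalty argument; compare [15].

**Lemma 3.1** *Let $c\in\mathbb R^r_+$ and $D:=\{x\in\mathcal F:f_i(x)\le c_i\ (i\neq k)\}$. Let $x\in D$ satisfy $H_{\mathcal I^*}(x)>0$, $G_{\mathcal K^*}(x)>0$, and $g_i(x)<0$ for $i\notin\mathcal I_g^*$. For any $\xi\in\mathcal N(D;x)$ and $\theta>0$, there are $y\in\mathbb R^n$ and $\eta\in\mathcal M^k$ such that*

$$
\|y-x\|<\theta,\qquad\|\nabla\Phi(y)\eta-\xi\|<\theta,\qquad \eta_i\Phi_i(y)>0\ \text{ whenever }\eta_i\ne0 .
$$

*Proof* Limiting normals are limits of regular normals at nearby points, so we may assume that $\xi$ is regular. Take $\psi$ from Lemma 2.1 and put

$$
P(y):=\sum_{i\ne k}(f_i(y)-c_i)_+^2+\|g(y)_+\|^2+\|h(y)\|^2+\sum_{i=1}^m\operatorname{dist}\big((G_i(y),H_i(y)),\Gamma\big)^2 .
$$

Let $y^\rho$ minimize $\psi+\frac\rho2P$ on the closed unit ball around $x$. Any cluster point $\bar y$ as $\rho\to\infty$ lies in $D$ and satisfies $\psi(\bar y)\le\psi(x)$. Hence $y^\rho\to x$.

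Let $(a_i,b_i)$ be a point of $\Gamma$ nearest to $(G_i(y^\rho),H_i(y^\rho))$. The point $y^\rho$ remains a minimizer when the distances to $\Gamma$ are replaced by the distances to these fixed points. For large $\rho$, this gives $\nabla\Phi(y^\rho)\eta=-\nabla\psi(y^\rho)$, which tends to $\xi$. Here $\sigma_k=0$ and, with all functions evaluated at $y^\rho$,

$$
\sigma_i=\rho(f_i-c_i)_+\ (i\neq k),\quad\lambda=\rho g_+,\quad\mu=\rho h,\quad u_i=\rho(a_i-G_i),\quad v_i=\rho(b_i-H_i).
$$

If $a_i>0$, then $a_i=G_i$ and $u_i=0$. Likewise, $b_i>0$ implies $v_i=0$. If $a_i=b_i=0$, then $G_i,H_i\le0$ and $u_i,v_i\ge0$. This proves (3). For large $\rho$, (2) follows from the strict inequalities assumed at $x$.

Finally, $u_i\ne0$ forces $a_i=0$, so $-u_iG_i=\rho G_i^2>0$. The same argument applies to $v_i$. The sign conditions for $\sigma,\lambda,\mu$ follow from their formulas and $c\ge0$. □

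**Theorem 3.1** *Let $0$ be a locally Pareto optimal solution of (1). An index $k$ is both M-qualified and trade-off regular in each of the following cases:*

(i) *$(\mathrm P_k)$ satisfies MPEC quasinormality, the MPEC-RCPLD, or the MPEC-CCP;*

(ii) *$\mathcal L\subseteq\operatorname{conv}\mathcal T(Q^k;0)$, which holds in particular if $(\mathrm P_k)$ satisfies the MPEC-GCQ.*

*Proof* (i) Let $\xi$ be either an element of $\mathcal T(Q^k;0)^o$ or an element of the outer limit in Definition 3.1(c), for some $j\neq k$ and $\omega\equiv0$. It suffices to prove $\xi\in\mathcal C^k$.

In the first case, apply Lemma 3.1 with $c=0$ and $x=0$. In the second case, let $c_j=f_j(x^t)$ and $c_i=0$ for $i\ne j$. Since $f_k(x^t)<0$, the set $Q^j(f_j(x^t))$ coincides near $x^t$ with the corresponding set $D$, and the lemma applies at $x^t$ for large $t$. In both cases, we obtain $y^t\to0$ and $\eta^t\in\mathcal M^k$ with

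$$
\nabla\Phi(y^t)\eta^t\to\xi,\qquad\eta^t_i\Phi_i(y^t)>0\ \text{ whenever }\eta_i^t\ne0. \tag{5}
$$

Under the MPEC-CCP, this gives $\xi\in\mathcal C^k$ at once. In the other two cases, it suffices to find a bounded sequence in $\mathcal M^k$ satisfying the first relation in (5).

Assume quasinormality. If $\{\eta^t\}$ were unbounded, a subsequence of $\eta^t/\|\eta^t\|$ would converge to a nonzero $\eta\in\mathcal M^k$ with $\nabla\Phi(0)\eta=0$. Each nonzero $\eta_i$ has the sign of $\eta_i^t$ for large $t$, so (5) contradicts quasinormality.

Assume the MPEC-RCPLD. For large $t$, the gradients indexed by $E_0$ form a basis of the span of those indexed by $E$ at $y^t$. By Lemma 2.3, we can modify $\eta^t$, keeping $\nabla\Phi(y^t)\eta^t$ fixed, so that $\eta^t_{E\setminus E_0}=0$ and $\{\nabla\Phi_i(y^t)\}_{i\in E_0\cup\operatorname{supp}\eta^t}$ is linearly independent. The components outside $E$ keep their signs or become zero, so $\eta^t$ stays in $\mathcal M^k$. If the modified sequence were unbounded, a normalized limit $\eta$ as above would have $\operatorname{supp}\eta\subseteq\operatorname{supp}\eta^t$ along a subsequence. This contradicts the MPEC-RCPLD.

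(ii) The MPEC-GCQ gives $\mathcal L\subseteq(\mathcal L^k)^{oo}=\operatorname{conv}\mathcal T(Q^k;0)$. Under the stated inclusion, Lemma 2.2 yields $\mathcal T(Q^k;0)^o\subseteq\mathcal L^o\subseteq\mathcal C$, so $k$ is M-qualified.

Since $0$ solves $(\mathrm P_k)$ locally, $\langle\nabla f_k(0),\cdot\rangle$ is nonnegative on $\operatorname{conv}\mathcal T(Q^k;0)$, and hence on $\mathcal L$. For $x\in Q^j$ near $0$ with $f_j(x)>0$, Lemma 2.4 gives

$$
-f_k(x)\le\|\nabla f_k(0)\|\operatorname{dist}(x,\mathcal L)+\omega_0(\|x\|)\|x\|\le\kappa'\big(f_j(x)+\omega_0(\|x\|)\|x\|\big)
$$

with a constant $\kappa'$. Thus no $(k,j,\omega_0)$-trade-off sequence exists. □

The conditions MOPEC quasinormality and MOPEC-RCPLD of [1] require the corresponding case of (i) for every $k$. The MOPEC-GGCQ of [1] is the inclusion in (ii) for every $k$. At a locally Pareto optimal solution, each of the three therefore makes all indices M-qualified and trade-off regular.

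## 4 Proper Pareto M-Stationarity for MOPEC

We begin with the main theorem. Its proof works on the single set $Q^j$ and never adds multipliers of different problems.

**Theorem 4.1** *Let $0$ be a locally Pareto optimal solution of (1), and let $j$ be M-qualified. Let $R\subseteq\mathcal I_f\setminus\{j\}$ consist of indices that are trade-off regular with respect to $j$. Then there is an M-multiplier with $\sigma_i\ge1$ for all $i\in R\cup\{j\}$. In particular, if $R=\mathcal I_f\setminus\{j\}$, then $0$ is proper Pareto M-stationary.*

*Proof* Put $\varphi:=f_j+\sum_{k\in R}f_k$. It suffices to show that $-\nabla\varphi(0)\in\mathcal C$. Indeed, if $-\nabla\varphi(0)=\nabla\Phi(0)\eta$ with $\eta\in\mathcal M$, we add $1$ to $\sigma_i$ for each $i\in R\cup\{j\}$. Suppose instead that

$$
2\epsilon:=\operatorname{dist}(-\nabla\varphi(0),\mathcal C)>0. \tag{6}
$$

Let $\omega$ be a modulus dominating those provided by Definition 3.1(c) for the indices in $R$. By local Pareto optimality, there is a closed ball $B$ around $0$, of radius $\delta>0$, such that

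$$
f_j(x)\ge0\quad\text{and}\quad\big[f_j(x)=0\Rightarrow f(x)=0\big]\qquad\text{for all }x\in Q^j\cap B. \tag{7}
$$

*Step 1: starting points.* Fix an integer $t\ge1$. By (4) and (6), the vector $-\nabla\varphi(0)-t\nabla f_j(0)$ is not in $\mathcal C$. Since $j$ is M-qualified, it is not in $\mathcal T(Q^j;0)^o$ either. So there is a unit vector $d^t\in\mathcal T(Q^j;0)$ with

$$
-2\epsilon_t:=\langle\nabla\varphi(0)+t\nabla f_j(0),d^t\rangle<0 .
$$

Approaching $0$ in $Q^j$ along $d^t$, we find $y^t\in Q^j$ such that

$$
0<\|y^t\|\le\delta/t,\qquad\omega(2\|y^t\|)\le\epsilon_t/t,\qquad\varphi(y^t)+tf_j(y^t)\le-\epsilon_t\|y^t\|. \tag{8}
$$

*Step 2: penalized problems.* Let $x^t$ minimize $\varphi(x)+tf_j(x)+\epsilon\|x-y^t\|$ on the compact set $Q^j\cap B$. Put $\alpha_t:=-\varphi(x^t)$ and $\tau_t:=f_j(x^t)\ge0$. Comparison with $y^t$ gives

$$
\alpha_t\ \ge\ t\tau_t+\epsilon\|x^t-y^t\|+\epsilon_t\|y^t\|\ >\ 0. \tag{9}
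$$

Hence $\tau_t>0$ by (7). As $\{\alpha_t\}$ is bounded, $\tau_t\to0$. By (7), $f$ vanishes at every cluster point of $\{x^t\}$, so $\alpha_t\to0$. It follows from (8) and (9) that $x^t\to0$.

*Step 3: a trade-off sequence.* If $\|x^t\|\le2\|y^t\|$, then (8) and (9) give

$$
\omega(\|x^t\|)\|x^t\|\le2\epsilon_t\|y^t\|/t\le2\alpha_t/t .
$$

Otherwise, $\|x^t\|\le2\|x^t-y^t\|\le2\alpha_t/\epsilon$, so $\omega(\|x^t\|)\|x^t\|\le2\omega(\|x^t\|)\alpha_t/\epsilon$. Together with $\tau_t\le\alpha_t/t$, these estimates show that

$$
\tau_t+\omega(\|x^t\|)\|x^t\|=o(\alpha_t).
$$

Moreover, $\sum_{k\in R}f_k(x^t)=-\alpha_t-\tau_t<-\alpha_t$. If $R=\emptyset$, this is already a contradiction. Otherwise, some fixed $k\in R$ satisfies $f_k(x^t)\le-\alpha_t/r$ along a subsequence. This subsequence is a trade-off sequence for $k$, $j$ and $\omega$, and hence also for every smaller modulus.

*Step 4: normals.* On $Q^j(\tau_t)$ we have $f_j\le f_j(x^t)$. Therefore, $x^t$ minimizes $\varphi+\epsilon\|\cdot-y^t\|$ on $Q^j(\tau_t)\cap B$, and it is interior to $B$ for large $t$. The optimality condition for Lipschitz functions [18, Theorem 8.15] yields

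$$
\xi^t\in\mathcal N(Q^j(\tau_t);x^t)\qquad\text{with}\qquad\|\xi^t+\nabla\varphi(x^t)\|\le\epsilon .
$$

Let $\xi$ be a cluster point of $\{\xi^t\}$ along the subsequence of Step 3. Trade-off regularity gives $\xi\in\mathcal C$, while $\|\xi+\nabla\varphi(0)\|\le\epsilon$. This contradicts (6). □

Theorems 3.1 and 4.1 yield a statement that involves only single-objective constraint qualifications.

**Corollary 4.1** *Let $0$ be a locally Pareto optimal solution of (1). Suppose that one problem $(\mathrm P_j)$ satisfies the MPEC-MCQ. Suppose also that each $(\mathrm P_k)$, $k\neq j$, satisfies one of MPEC quasinormality, the MPEC-RCPLD, the MPEC-CCP and the MPEC-GCQ, where the choice may depend on $k$. Then $0$ is proper Pareto M-stationary.*

Theorem 4.1 also applies where none of these four conditions holds for any index.

**Example 4.1** Consider

$$
\min\ (-x_1+x_2^2+x_3^4,\ -x_2+x_1^2)\quad\text{s.t.}\quad(x_1,x_2)\in\Gamma,\quad(x_1+x_2,\ x_1x_2x_3)\in\Gamma .
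$$

Here $\mathcal F=\mathcal L=\Gamma\times\mathbb R$, $\mathcal C=\mathbb R^2\times\{0\}$, and

$$
Q^1=\{0\}\times\mathbb R_+\times\mathbb R,\qquad Q^2=\{x:x_2=0,\ x_1\ge x_3^4\}.
$$

The origin is Pareto optimal because $Q^1\cap Q^2=\{0\}$. The index $1$ is M-qualified because $\mathcal T(Q^1;0)^o=\mathbb R\times\mathbb R_-\times\{0\}$.

Take $\omega(t)=t$. A $(2,1,\omega)$-trade-off sequence has the form $(0,p_t,q_t)$ with $p_t>0$ and $q_t^2=o(p_t)$. The normals in Definition 3.1(c) are $(a,2\theta p_t,4\theta q_t^3)$ with $a\in\mathbb R$ and $\theta\ge0$. Since $q_t^3/p_t\to0$, their limits lie in $\mathcal C$. So Theorem 4.1 applies.

On the other hand, the following hold for both $k=1$ and $k=2$.

- The multiplier whose only nonzero entry is $v_2=-1$ violates quasinormality and RCPLD, as the points $(t,t,t)$ with $t\downarrow0$ show.
- The MPEC-CCP fails, since $\nabla H_2(t,t,0)=(0,0,t^2)$.
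- We have $\mathcal L\not\subseteq\operatorname{conv}\mathcal T(Q^k;0)$.
- Every $\langle\sigma,f\rangle$ with $\sigma>0$ has a feasible first-order descent direction in $Q^k$.

The origin is also not locally proper in Geoffrion's sense. Moreover, $\mathcal T(Q^1\cap Q^2;0)^o\not\subseteq\mathcal C$, so the minimal constraint qualification fails for the system that includes both objective constraints.

**Example 4.2** In Theorem 4.1, M-qualification of $j$ cannot be replaced by M-stationarity of $(\mathrm P_j)$. Minimize $(x_2+x_1^2,\,-x_1)$ over $\Gamma$. The origin is Pareto optimal, and $(\mathrm P_1)$ has linear constraints, so the index $1$ is trade-off regular. The multiplier equation reads $(u,v)=(-\sigma_2,\sigma_1)$. Thus $(\mathrm P_2)$ is M-stationary with $\sigma=(0,1)$, but (3) fails whenever $\sigma>0$.

We next allow several indices that are not trade-off regular. The key fact requires neither optimality nor a constraint qualification. Since (3) splits $\mathcal M$ into $3^\nu$ convex cones, the bound $3^\nu$ would be immediate, but it is not the correct one.

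**Theorem 4.2** *Among the objective supports of M-multipliers, at most $2^\nu$ are maximal with respect to inclusion.*

*Proof* If $\nu=0$, sums of M-multipliers are M-multipliers, and the claim is clear. Let $\nu\ge1$, and let $\eta^1,\dots,\eta^N$, with $N\ge2$, be M-multipliers with distinct maximal objective supports. By (3), we can attach to $\eta^a$ a label vector $\zeta^a\in\{0,1,2,3\}^{\mathcal J^*}$ and, for each $i\in\mathcal J^*$, a coordinate $\pi_i$ and a condition, as follows.

| Pair $(u_i^a,v_i^a)$ | Label $\zeta_i^a$ | $\pi_i(\eta)$ | Condition |
|---|---|---|---|
| $u_i^a=0,\ v_i^a=0$ | 0 | $v_i$ | $\pi_i(\eta)=0$ |
| $u_i^a<0,\ v_i^a=0$ | 1 | $v_i$ | $\pi_i(\eta)=0$ |
| $u_i^a=0,\ v_i^a<0$ | 2 | $u_i$ | $\pi_i(\eta)=0$ |
| $u_i^a>0,\ v_i^a\ge0$ | 3 | $v_i$ | $\pi_i(\eta)\ge0$ |
| $u_i^a=0,\ v_i^a>0$ | 3 | $u_i$ | $\pi_i(\eta)\ge0$ |

Fix $a$. Suppose that a convex combination $\eta$ of the $\eta^b$, $b\ne a$, satisfies all these conditions. Then $\eta^a+\theta\eta$ satisfies (2) and (3) for small $\theta>0$, so it is an M-multiplier. Its objective support contains those of $\eta^a$ and of some other $\eta^b$, which contradicts maximality.

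Hence the polytope $\operatorname{conv}\{\pi(\eta^b):b\ne a\}$ is disjoint from the closed convex cone defined by the last column. Strict separation gives $\ell\in\mathbb R^{\mathcal J^*}$ such that

$$
\ell_i\le0\ \text{ whenever }\zeta_i^a=3,\qquad\langle\ell,\pi(\eta^b)\rangle>0\ \text{ for all }b\ne a. \tag{10}
$$

Define

$$
c_i:=\begin{cases}3&\text{if }\ell_i>0,\\ 2&\text{if }\ell_i\le0\text{ and }\pi_i(\eta)=v_i,\\ 1&\text{if }\ell_i\le0\text{ and }\pi_i(\eta)=u_i.\end{cases}
$$

The table and (10) show that $c_i\ne\zeta_i^a$ for every $i$.

For each $b\ne a$, (10) provides an $i$ with $\ell_i\pi_i(\eta^b)>0$. A pair with a positive entry has label 3, a pair with $v_i<0$ has label 2, and a pair with $u_i<0$ has label 1. Therefore $\zeta_i^b=c_i$ for this $i$. Consequently, the polynomial $P_a(\zeta):=\prod_{i\in\mathcal J^*}(\zeta_i-c_i)$ satisfies

$$
P_a(\zeta^a)\ne0,\qquad P_a(\zeta^b)=0\quad(b\ne a).
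$$

Thus $P_1,\dots,P_N$ are linearly independent. They lie in the space of polynomials of degree at most one in each of $\nu$ variables, which has dimension $2^\nu$. □

**Theorem 4.3** *Let $0$ be a locally Pareto optimal solution of (1), and let $0\le s\le r$. Suppose that every index is M-qualified and that at least $r-s$ indices are trade-off regular. Then some M-multiplier has an objective support of size at least*

$$
r-s+\lceil s/2^\nu\rceil. \tag{11}
$$

*Proof* For $s=0$, this follows from Theorem 4.1. Otherwise, let $R$ consist of $r-s$ trade-off regular indices. By Theorem 4.1, for each $j\notin R$ there is a maximal objective support containing $R\cup\{j\}$. By Theorem 4.2, at most $2^\nu$ different supports arise in this way. One of them contains at least $\lceil s/2^\nu\rceil$ of the $s$ indices outside $R$. □

For $s=0$, the bound (11) equals $r$. We now show that it is also best possible in all other cases.

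**Theorem 4.4** *Let $1\le s\le r$ and $\nu\ge0$ be integers. There is a problem (1) with linear $f,G,H$ and convex quadratic $g$, for which $0$ is Pareto optimal with $\nu$ biactive pairs, such that:*

(i) *every $(\mathrm P_k)$ satisfies the MPEC-MCQ;*

(ii) *$r-s$ of these problems satisfy both MPEC quasinormality and the MPEC-RCPLD;*

(iii) *no M-multiplier has an objective support larger than (11).*

*Proof* Choose a set $\mathcal B$ of $\min\{s,2^\nu\}$ binary words of length at most $\nu$ such that each binary word of length $\nu$ has exactly one prefix in $\mathcal B$. To obtain it, start from the empty word and repeatedly replace a word shorter than $\nu$ by its two one-letter extensions. Any two words of $\mathcal B$ differ at a position common to both.

Partition $\{1,\dots,s\}$ into nonempty sets $A_\beta$, $\beta\in\mathcal B$, of size at most $\lceil s/2^\nu\rceil$, and put $R:=\{s+1,\dots,r\}$. In the variables $w\in\mathbb R^r$ and $z=(z_{i,0},z_{i,1})_{i=1}^\nu$, consider

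$$
\begin{aligned}
\min\ \ &(w_1,\dots,w_r)\\
\text{s.t.}\ \ &g_\beta(w,z):=\|z\|^2-\sum_{i\le|\beta|}z_{i,\beta_i}-\sum_{k\in A_\beta\cup R}w_k\le0\quad(\beta\in\mathcal B),\\
&-z\le0,\qquad(z_{i,0},z_{i,1})\in\Gamma\quad(i=1,\dots,\nu).
\end{aligned}
$$

Let $(w,z)$ be feasible with $w\le0$. Some $\beta\in\mathcal B$ has $z_{i,\beta_i}=0$ for all $i\le|\beta|$, and then $g_\beta\le0$ forces $z=0$. The inequalities $g_\gamma\le0$, $\gamma\in\mathcal B$, now force $w=0$. Hence the origin is Pareto optimal.

Write $u_{i,0}:=u_i$ and $u_{i,1}:=v_i$. Let $\lambda_\beta$ and $\lambda'_{i,b}$ be the multipliers of $g_\beta\le0$ and $-z_{i,b}\le0$. The equation $\nabla\Phi(0)\eta=0$ reads

$$
\sigma_k=\lambda_\beta\ \ (k\in A_\beta),\qquad\sigma_k=\sum_{\beta\in\mathcal B}\lambda_\beta\ \ (k\in R),\qquad u_{i,b}=-\lambda'_{i,b}-\sum_{|\beta|\ge i,\ \beta_i=b}\lambda_\beta. \tag{12}
$$

If two of the $\lambda_\beta$ were positive, we would have $u_{i,0}<0$ and $u_{i,1}<0$ at a position where the two words differ. This violates (3). So every objective support lies in some $A_\beta\cup R$, which proves (iii).

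Let $k\in R$, and let $\eta\in\mathcal M^k$ be a nonzero solution of (12). Then all $\lambda_\beta$ and $\sigma$ vanish, so $\eta$ is supported on linear components of $\Phi$. Their gradients are linearly dependent everywhere, and $\langle\eta,\Phi(\cdot)\rangle\equiv0$. Since $E=\emptyset$, these two facts give RCPLD and quasinormality, respectively. This proves (ii). The proof of Theorem 3.1(i) then gives (i) for $k\in R$.

Finally, let $k\in A_\beta$. Extend $\beta$ to a word $\bar\beta$ of length $\nu$, and let $D\subseteq Q^k$ be defined by

$$
w_l\le0\ (l\ne k),\qquad g_\gamma\le0\ (\gamma\in\mathcal B),\qquad -z_{i,1-\bar\beta_i}\le0,\quad z_{i,\bar\beta_i}=0\ \ (i\le\nu). \tag{13}
$$

Consider the direction with $w_k=1$, $w_l=-1/(2r)$ for $l\ne k$, $z_{i,1-\bar\beta_i}=1$ and $z_{i,\bar\beta_i}=0$. Every $g_\gamma$ has derivative at most $-1/2$ at the origin in this direction. For $\gamma=\beta$ this is due to $w_k$, and for $\gamma\ne\beta$ to a position where $\gamma$ and $\beta$ differ. So (13) satisfies the Mangasarian–Fromovitz condition at the origin.

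It follows that every $\xi\in\mathcal T(Q^k;0)^o\subseteq\mathcal T(D;0)^o$ is a combination of the gradients in (13), with nonnegative coefficients for the inequalities. Represent the equality terms through $u_{i,\bar\beta_i}$ and the sign constraints through $\lambda'$, and set $u_{i,1-\bar\beta_i}=0$. The resulting vector lies in $\mathcal M^k$, so $\xi\in\mathcal C^k$. This proves (i). □

For $s\ge2$ and $\nu\ge1$, the number (11) is less than $r$. Hence Corollary 4.1 becomes false if two of the problems are required to satisfy only the MPEC-MCQ.

One may still ask for a weakest single condition to impose on all ε-constraint problems. Call a class of MPEC constraint systems *sufficient* iff a locally Pareto optimal point $0$ is proper Pareto M-stationary whenever the constraint systems of all $(\mathrm P_k)$ belong to the class. Here a system is a list of constraints feasible at $0$, regarded up to order.

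**Corollary 4.2** *The union of all sufficient classes is the class of systems satisfying the MPEC-MCQ, and this union is not sufficient. Hence there is no largest sufficient class.*

*Proof* By Lemma 2.1 and the case $r=1$, each member of a sufficient class satisfies the MPEC-MCQ.

Conversely, let a system $\Sigma$ satisfy the MPEC-MCQ. If all $(\mathrm P_k)$ have the constraint system $\Sigma$, then all objectives coincide. Theorem 4.1 with $R=\emptyset$ gives an M-multiplier with $\sigma\ne0$, and the total weight $\sum_k\sigma_k$ can be shared equally among the objectives. So $\{\Sigma\}$ is sufficient.

Theorem 4.4 with $r=s=2$ and $\nu=1$ shows that the union is not sufficient. □

## 5 Conclusions

We have proved proper Pareto M-stationarity at locally Pareto optimal solutions of smooth MOPECs when one index is M-qualified and the others are trade-off regular with respect to it. These assumptions are strictly weaker than MOPEC quasinormality, the MOPEC-RCPLD and the MOPEC-GGCQ of [1]. When all indices are M-qualified and at most $s$ are not trade-off regular, the number of positive objective multipliers that can be guaranteed is exactly $r-s+\lceil s/2^\nu\rceil$.

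Unlike the MOPEC-GGCQ, the assumptions of Theorem 4.1 do not imply B-stationarity, as Example 4.1 shows. Extensions to nonsmooth data, and the sharp analogue of (11) for other disjunctive constraints, are left for future work.
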